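\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{PAC-Bayes Bounds for Multi-Index Models\\ with Large and Unknown Active Dimension}
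\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent For a possibly misspecified multi-index model with $p$ covariates and $n$ observations, Steffen (arXiv:2303.13474) proved an oracle inequality with leading constant $3$. Its remainder is exponential in the active dimension $d$ and thus informative only for $d=O(\log n)$. We remove the exponential dependence. For a larger class of link functions and under a first moment condition on the design, we construct a PAC-Bayesian estimator whose oracle inequality has leading constant $1$ and charges the link function at most a multiple of $\sqrt{d/n}$, whatever its resolution. If $p\gtrsim n^2$ and the dimension reduction matrix has $k$ non-zero entries, consistent estimation is possible precisely when $k\log p=o(n)$, with no further condition on $d$, and for fixed $d$ the remainder is minimax optimal at every resolution. The estimator averages two repelling draws from a Gibbs posterior and hence uses $2d$ indices to compete with $d$. We prove that $2d-1$ indices do not suffice.
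\end{abstract}

\noindent\textbf{Keywords}: multi-index model, PAC-Bayesian, sharp oracle inequality, growing active dimension, heavy-tailed prior, minimax lower bound

\section{Introduction}

We observe i.i.d.\ copies $(\X_i,Y_i)_{i=1,\dots,n}$, $n\ge2$, of a pair $(\X,Y)\in\R^p\times\R$ with
\[
Y=F(\X)+\varepsilon,\qquad \E[\varepsilon|\X]=0,
\]
and wish to estimate $F$ when $p$ may be much larger than $n$. The multi-index model \citep{li} makes this feasible through an approximation $F(\mathbf x)\approx f(\Theta\mathbf x)$ with an \emph{active dimension} $d$, a sparse \emph{dimension reduction matrix} $\Theta\in\R^{d\times p}$ and a \emph{link function} $f\colon\R^d\to\R$. None of the three is known, and the approximation need not be exact. With $\|g\|^2:=\E[g(\X)^2]$, predictors are compared by their excess risk
\[
\cE(g):=\|g-F\|^2,\qquad \cE(d,\Theta,f):=\cE(f(\Theta\,\cdot)).
\]

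For $d=1$, adaptive estimators were obtained by \citet{gl} and, in the sparse case, by \citet{ab}. \citet{bb} treat an unknown number of indices within a general theory of composite functions. Their bounds have an unspecified leading constant and charge the link function the dimension of a linear approximation space, without a logarithmic factor. Our starting point is \citet[Theorem 2]{steffen}: with probability at least $1-\delta$, a draw $\widehat F$ from a Gibbs posterior satisfies
\begin{equation}\label{eq:old}
\cE(\widehat F)\le\inf_{d,I,M}\Big(3\cE^*_{d,I,M}+\frac{\Xi}{n}\Big(\|I\|\log(pn)+4^dN^d2^{dM}\log(Cn)+\log\frac2\delta\Big)\Big).
\end{equation}
Here $\cE^*_{d,I,M}$ is the smallest excess risk over matrices supported on a pattern $I$ of $\|I\|$ entries and over links in a weighted $\ell^1$-ball of wavelet expansions with resolution $M$ and spatial extent $N$. The curse of dimensionality has thereby moved from $p$ to $d$, since the bound is trivial once $(4N)^d\ge n$.

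We show that this second curse can be avoided without restricting the links any further. Our main result replaces the factor $3$ in \eqref{eq:old} by $1$, and the term $4^dN^d2^{dM}\log(Cn)$ by
\[
\min\big\{\text{number of coefficients},\ (N^2\kappa^dn)^{d/(3d+2)},\ (\kappa^dn)^{1/3},\ \sqrt{dn}\big\},
\]
where $\kappa$ depends only on the wavelet. As $d\le\|I\|$, the remainder tends to zero whenever $\|I\|\log(pn)=o(n)$. The active dimension may thus be almost of order $n$ instead of $\log n$. We are not aware of an earlier oracle inequality for this model which covers this range.

\medskip

The estimator follows the PAC-Bayes approach of \citet{catoni}, with one change. Let $m:=\lfloor n/2\rfloor$. We write $R'_m(g)$ for the mean of $(Y_i-g(\X_i))^2$ over the \emph{pilot sample} $i\le m$, and $R_m(g)$ and $\|g\|_m^2$ for the means of $(Y_i-g(\X_i))^2$ and $g(\X_i)^2$ over $m<i\le2m$. For a triplet $t=(d,\Theta,f)$ put $g_t:=f(\Theta\,\cdot)$. Given a prior $\pi$ and $\lambda>0$, we draw one \emph{pair} of triplets $\widehat t_i=(d_i,\Theta_i,f_i)$, $i=1,2$, from the distribution $\widehat\rho_\lambda$ with
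\begin{equation}\label{eq:posterior}
\frac{\mathrm d\widehat\rho_\lambda}{\mathrm d(\pi\otimes\pi)}(t_1,t_2)\propto\exp\Big(-\lambda\Big(R_m(g_{t_1})+R_m(g_{t_2})-\frac14\|g_{t_1}-g_{t_2}\|_m^2\Big)\Big).
\end{equation}
The last term makes the two draws repel each other. Their average $\widehat F$ is again a multi-index function, given by
\begin{equation}\label{eq:estimator}
\widehat d:=d_1+d_2,\qquad\widehat\Theta:=\begin{pmatrix}\Theta_1\\ \Theta_2\end{pmatrix},\qquad\widehat f(u_1,u_2):=\frac{f_1(u_1)+f_2(u_2)}2 .
\end{equation}

The exponent in \eqref{eq:posterior} is the $Q$-aggregation criterion of a uniform two-point mixture. Minimising this criterion over all mixtures is known to give leading constant $1$, see \citet{lr} and, for general priors and bounded responses, \citet{mvz}, but such a mixture need not have few indices. That two functions suffice for a finite dictionary goes back to the star estimator of \citet{audibert}, see also the offset analysis of \citet{lrs} and the midpoint estimator of \citet{krv}. Our Lemma~\ref{lem:pair} is a PAC-Bayesian counterpart of these results. Gibbs measures on several particles also appear, for mixture likelihoods, in \citet{msfk}.

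For the link function we use the Student prior and the translation argument of \citet{dt}, see \citet{ac} for heavy-tailed wavelet priors. The decisive point is that the squares of all wavelets at one level have a bounded sum, so that the number of coefficients drops out of the analysis. The term $\sqrt{dn}$ additionally uses Maurey's sampling argument \citep{pisier,barron}. A second component of the prior is trained on the pilot sample, in the spirit of \citet{bp}, and is analysed along the lines of \citet{audcat}.

\medskip

Section~\ref{sec:prior} describes the prior. Section~\ref{sec:results} contains the oracle inequalities and the lower bounds, and Section~\ref{sec:proofs} the proofs.

\section{Construction of the prior}\label{sec:prior}

Fix an upper bound $\bar d\in\{1,\dots,p\}$ for the active dimensions under consideration. The choice $\bar d=p$ requires no knowledge of the model.

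We begin with the matrices. A pattern is a product $I=I_1\times\dots\times I_d$ of non-empty subsets of $\{1,\dots,p\}$. It has $\|I\|:=\sum_i|I_i|$ entries and involves $s(I):=|\bigcup_iI_i|\le\|I\|$ covariates. Let $\cS_d(I)$ be the set of $d\times p$ matrices whose $i$-th row has Euclidean norm one and is supported on $I_i$, for every $i$.

Let $\mathcal A$ be the set of integer matrices with $p$ columns, between $1$ and $\bar d$ rows and no zero row. For $A\in\mathcal A$, let $\|A\|_0$ and $s(A)$ be the numbers of non-zero entries and columns, and let $\Theta_A$ be obtained from $A$ by normalising the rows. The prior draws $A$ from
\begin{equation}\label{eq:mu}
\mu(A)\propto p^{-s(A)}\,(27n\|A\|_0)^{-\|A\|_0}\prod_{i,j:A_{ij}\ne0}A_{ij}^{-2}
\end{equation}
and takes $\Theta=\Theta_A$, with $d$ its number of rows. The weights are summable by Lemma~\ref{lem:grid}.

\medskip

For the links, let $\psi_0$ and $\psi_1$ be a continuously differentiable Daubechies scaling function and wavelet \citep{daub}. Fix an integer $S\ge2$ such that both vanish outside $(-S/2,S/2)$. Let $\cZ^d$ be the set of $l=(l_1,l_2,l_3)\in\N_0\times\Z^d\times\{0,1\}^d$ with $l_3\neq0$ whenever $l_1\ge1$. With $\bar\psi_e:=\psi_e/\|\psi_e\|_\infty$ we put
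\[
h_l(x):=\prod_{i=1}^d\bar\psi_{l_{3,i}}(2^{l_1}x_i-l_{2,i}),\qquad f_a:=\sum_la_lh_l .
\]
Thus $h_l=\Psi_l/\|\Psi_l\|_\infty$, where $(\Psi_l)_{l\in\cZ^d}$ is the orthonormal tensor product wavelet basis of $L^2(\R^d)$. The product structure gives, for all $j\in\N_0$ and $x\in\R^d$,
\begin{equation}\label{eq:square}
\sum_{l:l_1=j}h_l(x)^2\le\kappa^d,\qquad\text{where}\qquad\kappa:=\sup_{y\in\R}\sum_{z\in\Z}\big(\bar\psi_0(y-z)^2+\bar\psi_1(y-z)^2\big)\in[1,2S].
\end{equation}
For $M\in\N_0$, $N\in\N$ and $\xi>0$ define
\begin{gather*}
\cZ^d_{M,N}:=\{l\in\cZ^d\mid l_1\le M,\ \|l_2\|_\infty\le2^{l_1}N\},\\
\cB_{d,M,N}(\xi):=\Big\{a\in\R^{\cZ^d_{M,N}}\Bigm|\sum_l2^{l_1}|a_l|\le\xi\Big\},\qquad\cF_{d,M,N}(\xi):=\{f_a\mid a\in\cB_{d,M,N}(\xi)\}.
\end{gather*}
With $\Lip(f):=\max_i\|\partial_if\|_\infty$ and $L':=\max_e\|\bar\psi_e'\|_\infty$, every $f\in\cF_{d,M,N}(\xi)$ satisfies
\begin{equation}\label{eq:lip}
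\|f\|_\infty\le\xi\qquad\text{and}\qquad\Lip(f)\le L'\xi .
\end{equation}

Let $C\ge1$ be a bound for $\|F\|_\infty$. The links in \eqref{eq:old} are the expansions over $\cZ^d_{M,N}$ with $L^d\sum_l2^{l_1(d/2+1)}|\langle f,\Psi_l\rangle|\le C$, where $L:=\max_e(\|\psi_e\|_\infty\vee\|\psi_e'\|_\infty)$. This class lies between $\cF_{d,M,N}(C\varrho_-^d)$ and $\cF_{d,M,N}(C\varrho_+^d)$, where $\varrho_-\le\varrho_+\le1$ are the two numbers $\|\psi_e\|_\infty/L$. If $\varrho_+<1$, it shrinks geometrically with $d$. Our results do not rely on this effect. They cover $\cF_{d,M,N}(C)$, which contains functions of supremum norm $C$ in every dimension.

Given $(d,\Theta)$, the prior draws $M\in\N_0$ with probability $2^{-M-1}$ and then follows one of two schemes, each with probability $1/2$.
\begin{enumerate}
\item \emph{Heavy-tailed series.} Draw independent $v_0,\dots,v_M\in\N$, each taking the value $v$ with probability $2^{-v}$, and independent $\zeta_l$ with density $\frac2\pi(1+z^2)^{-2}$, which has mean zero and variance one. With $[y]_C:=(-C)\vee(y\wedge C)$, set
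\[
f:=\Big[\sum_{j=0}^M\tau_j\sum_{l:l_1=j}\zeta_lh_l\Big]_C,\qquad\tau_j^2:=\frac{v_j}{n\kappa^d}.
\]
All shifts $l_2\in\Z^d$ are used. The sum is locally finite, and by \eqref{eq:square} its variance at any point is at most $\sum_jv_j/n$.
\item \emph{Pilot fit.} Draw $N\in\N$ with probability $2^{-N}$ and set $f:=f_a$. Here $a$ has the distribution $\nu_{\Theta,M,N}$ on $\cB_{d,M,N}(C)$ with Lebesgue density proportional to $\exp(-\lambda R'_m(f_a(\Theta\,\cdot)))$.
\end{enumerate}
This defines $\pi$. It depends on the data only through the pilot sample, and $|g_t|\le C$ for $\pi$-almost all $t$.

\section{Oracle inequalities}\label{sec:results}

The benchmark for the estimator is the oracle risk
\[
\cE^*_{d,I,M,N}(\xi):=\min\big\{\cE(d,\Theta,f)\bigm|\Theta\in\cS_d(I),\ f\in\cF_{d,M,N}(\xi)\big\}.
\]
We keep the conditions of \citet{steffen} on $F$ and $\varepsilon$, but the design may be unbounded.

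\begin{assumption}\label{ass:main}
There are constants $C,K\ge1$ and $\sigma,\Gamma>0$ such that
\begin{enumerate}
\item $\|F\|_\infty\le C$ and every coordinate of $\X$ has first absolute moment at most $K$,
\item $\E[|\varepsilon|^k|\X]\le\frac{k!}2\sigma^2\Gamma^{k-2}$ a.s.\ for all integers $k\ge2$.
\end{enumerate}
\end{assumption}

Probabilities refer jointly to the data and to the draw from $\widehat\rho_\lambda$. The following theorem is our main result.

\begin{thm}\label{thm:main}
Grant Assumption~\ref{ass:main}, let $\lambda=m/Q$ with $Q:=200C^2+32\sigma^2+16C\Gamma$, and set
\[
\Delta_n(d,M,N,\xi):=\min\Big\{|\cZ^d_{M,N}|,\ \big(N^2\kappa^d\xi^2n\big)^{\frac d{3d+2}},\ \big(\kappa^d\xi^2n\big)^{\frac13},\ \xi\sqrt{dn}\Big\}.
\]
The estimator \eqref{eq:estimator} has $\widehat d\le2\bar d$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{multline*}
\cE(\widehat d,\widehat\Theta,\widehat f)+\frac{\|\widehat\Theta\|_0\log n}{n}\\
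\le\inf_{d,I,M,N,\xi}\bigg(\cE^*_{d,I,M,N}(\xi)+\frac\Xi n\Big(s(I)\log p+\|I\|\log(Kn)+\Delta_n(d,M,N,\xi)+\log\frac2\delta\Big)\bigg).
\end{multline*}
The infimum runs over all $d\le\bar d$, all patterns $I$ with $d$ factors, $M\in\N_0$, $N\in\N$ and $\xi\in(0,C]$. The constant $\Xi$ depends only on $C,\Gamma,\sigma$ and the wavelet.
\end{thm}

We comment on the statement. \textbf{1)} For $\bar d=p$ and $\xi=C$ it sharpens \eqref{eq:old}, in which $4^dN^d2^{dM}$ stands for the number of coefficients $|\cZ^d_{M,N}|$. (The exact order of this number is $(2^{M+2}N+2)^d$.) Moreover, $\log p$ is paid once per covariate rather than once per entry of $\Theta$.
\textbf{2)} The last two entries of $\Delta_n$ involve neither $M$ nor $N$. The estimator therefore competes with the whole infinite-dimensional ball of links on $\R^d$, at a cost of at most $\Xi C\sqrt{d/n}$ for the link. If the wavelet satisfies $\kappa\varrho_+^2\le1$, the links of \eqref{eq:old} cost $O(n^{-2/3})$ uniformly in $d$.
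\textbf{3)} For fixed $d$ and $N$, the second entry gives $n^{-(2d+2)/(3d+2)}$. This is the classical rate for Besov smoothness $d+1$, cf.\ \citet{dj}, here under misspecification and without a design density.
\textbf{4)} Since $\widehat d\le\|\widehat\Theta\|_0$, the second term on the left controls the size of the fitted model even if $\bar d=p$.
\textbf{5)} The estimator does not depend on $K$ or $\delta$, and integrating over $\delta$ gives a bound in expectation. We make no claim about the computational cost of sampling from \eqref{eq:posterior}.

\medskip

The last three entries of $\Delta_n$ come from an inequality which puts no constraint on the size of the coefficients. For a finitely supported $a=(a_l)_{l_1\le M}$, define its \emph{effective number of coefficients} as
\begin{equation}\label{eq:D}
\cD_n(a):=\sum_{j=0}^MT_j,\qquad T_j:=\min_{v\in\N}\Big\{v+\sum_{l:l_1=j}\log\Big(1+\frac{n\kappa^da_l^2}{v}\Big)\Big\}.
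\end{equation}

\begin{thm}\label{thm:general}
In the setting of Theorem~\ref{thm:main}, with probability at least $1-\delta$ the left-hand side there is at most
\[
\inf_{d,I,\Theta,a}\bigg(\cE(d,\Theta,f_a)+\frac\Xi n\Big(s(I)\log p+\|I\|\log\big(Kn(1+\Lip(f_a))\big)+\cD_n(a)+\log\frac2\delta\Big)\bigg),
\]
where $d\le\bar d$, $\Theta\in\cS_d(I)$ and $a$ is finitely supported.
\end{thm}

As a by-product we obtain rates in the well-specified Sobolev setting.

\begin{assumption}\label{ass:sob}~
\begin{enumerate}
\item $F=f^*(\Theta^*\cdot)$ with $d^*\le\bar d$, $\Theta^*\in\cS_{d^*}(I^*)$ and $f^*\in L^2(\R^{d^*})$.
\item $\|\Theta^*\X\|_\infty\le B_1$ a.s., and $\Theta^*\X$ has a Lebesgue density bounded by $B_2$.
\item $\sum_l2^{2\alpha l_1}\langle f^*,\Psi_l\rangle^2\le B_3^2$ for some $\alpha>0$.
\end{enumerate}
\end{assumption}

\begin{cor}\label{cor:sob}
In the setting of Theorem~\ref{thm:main} and under Assumption~\ref{ass:sob}, with probability at least $1-\delta$,
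\[
\cE(\widehat d,\widehat\Theta,\widehat f)\le\Lambda\Big(n^{-\frac{2\alpha}{2\alpha+d^*}}+\frac{s(I^*)\log p+\|I^*\|\log(Kn)+\log(2/\delta)}n\Big),
\]
where $\Lambda$ depends only on $C,\Gamma,\sigma,\alpha,d^*,B_1,B_2,B_3$ and the wavelet.
\end{cor}

In comparison, \citet[Corollary 5]{steffen} requires $\alpha>d^*+2$ and a small $B_3$, and has a logarithm in the first term. For H\"older links, rates without this logarithm are known from \citet{bb}.

\medskip

We turn to lower bounds. For $d\le k\le p$, let $\mathcal R_n$ be the infimum over all, possibly randomised, estimators of the maximal expected excess risk. The maximum is over the distributions which satisfy Assumption~\ref{ass:main}, $\|\X\|_\infty\le K$ and $F=f(\Theta\,\cdot)$ with $\Theta\in\cS_d(I)$, $\|I\|\le k$ and $f\in\cF_{d,M,N}(\xi)$.

\begin{thm}\label{thm:lower}
Let $\xi\in(0,C]$.
\begin{enumerate}
\item If $K\ge S$ and $p\ge16k$, then $\mathcal R_n\ge c\min\{\xi^2,\,k\log(p/k)/n\}$.
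\item If $K\ge N+S$ and $n\xi^2\ge1$, then $\mathcal R_n\ge c_d\,\Delta_n(d,M,N,\xi)/n$.
\end{enumerate}
The constant $c>0$ depends only on $\Gamma,\sigma$ and the wavelet, and $c_d>0$ depends in addition on $d$.
\end{thm}

Suppose that $n\ge16$, $k\le n$ and $p\ge Kn^2$, so that $\log(Kn)\le\log p\le2\log(p/k)$. For $\xi=C$ and $K\ge S$, Theorem~\ref{thm:main} and the first part show that
\[
\mathcal R_n\to0\qquad\text{if and only if}\qquad k\log p=o(n),
\]
however $d$, $M$ and $N$ vary with $n$. For fixed $d$ and $\xi$, and under the conditions of the second part, we get the exact order
\[
\mathcal R_n\asymp1\wedge\frac{k\log p+\Delta_n(d,M,N,\xi)}n .
\]

\begin{rem*}
Theorems~\ref{thm:main} and~\ref{thm:general} do not use orthogonality. They hold for any non-zero, compactly supported and continuously differentiable $\psi_0,\psi_1$. In this generality the entry $\xi\sqrt{dn}$ cannot be improved: Section~\ref{sec:prooflower} gives a pair with $\mathcal R_n\gtrsim\sqrt{d/n}$ for $\xi=C$, large $n$ and $\log_2n\le d\le n$. For a given Daubechies wavelet, we do not determine the exact dependence of the cost of the link on a growing $d$.
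\end{rem*}

With $\bar d=d$, the estimator competes with $d$ indices by using at most $2d$. Our last result shows that this number cannot be reduced, even against the simplest oracles.

\begin{thm}\label{thm:double}
Let $p\ge2d$, $N\ge S$ and $\xi\in(0,C]$. Consider any, possibly randomised, estimator $\widetilde F=\widetilde f(\widetilde\Theta\,\cdot)$, where $\widetilde\Theta$ has at most $2d-1$ rows and $\widetilde f$ is an arbitrary measurable function. There is a distribution satisfying Assumption~\ref{ass:main} and $\|\X\|_\infty\le1$ under which, with probability at least $1/4$,
\[
\cE(\widetilde F)\ge\min_{\|I\|=d}\cE^*_{d,I,0,N}(\xi)+c\,n^{-5/6}.
\]
The constant $c>0$ depends only on $d,\xi,\Gamma,\sigma$ and the wavelet.
\end{thm}

For the same oracles and fixed $d$ and $N$, the remainder in Theorem~\ref{thm:main} is $O(\log(pn)/n)$.

\section{Proofs}\label{sec:proofs}

Unless stated otherwise, $\lesssim$ hides constants depending only on $C,\Gamma,\sigma$ and the wavelet. We use two standard properties of the Kullback-Leibler divergence $\cK$. For bounded $h$, Jensen's inequality gives
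\begin{equation}\label{eq:dv}
\log\int\e^h\dd\pi\ge\int h\dd\rho-\cK(\rho,\pi).
\end{equation}
If $\pi'$ is a mixture component of $\pi$ with weight $w$, then $\cK(\rho,\pi)\le\cK(\rho,\pi')+\log(1/w)$.

The upper bounds rest on the next three lemmata. All lemmata are proved in Section~\ref{sec:aux}.

\begin{lem}\label{lem:mgf}
Grant Assumption~\ref{ass:main} and let $V=u(\X)(2\varepsilon+b(\X))$ for measurable functions with $|u|\le2C$ and $|b|\le4C$. Then $\E[\e^{\gamma(V-\E[V])}]\le\e^{|\gamma|\|u\|^2/4}$ for $|\gamma|\le2/Q$.
\end{lem}

\begin{lem}\label{lem:pair}
Grant Assumption~\ref{ass:main} and let $\lambda=m/Q$. Let $\pi$ and $\rho$ be deterministic probability measures on a family $(g_t)$ with $|g_t|\le C$, and let $P$ be a measurable function of $t$. Then $\widehat F=(g_{\widehat t_1}+g_{\widehat t_2})/2$, drawn according to \eqref{eq:posterior}, satisfies
\[
\E\Big[\exp\big(\lambda\cE(\widehat F)+P(\widehat t_1)+P(\widehat t_2)\big)\Big]\le\exp\Big(\lambda\int\cE(g_t)\dd\rho(t)+\cK(\rho,\pi)\Big)\int\e^{2P}\dd\pi .
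\]
\end{lem}

\begin{lem}\label{lem:grid}
The distribution $\mu$ is well defined and $\sum_An^{\|A\|_0}\mu(A)\le27n$. Let $\Theta\in\cS_d(I)$ with $d\le\bar d$ and $\|I\|\le n$, and let $B\ge n$ be an integer. Then there is $A\in\mathcal A$ with $d$ rows such that
\[
\E\big[\|(\Theta_A-\Theta)\X\|_1\big]\le\frac{K\|I\|}B\qquad\text{and}\qquad\log\frac1{\mu(A)}\le s(I)\log p+\|I\|\log(27B^4).
\]
\end{lem}

Denote the left-hand side in Theorem~\ref{thm:main} by $\widehat\cE$. We apply Lemma~\ref{lem:pair} conditionally on the pilot sample, with $P(t)=\frac12\|\Theta\|_0\log n$. As $n/(3Q)\le\lambda\le n/2$, Markov's inequality yields the following. For every $\rho$ depending at most on the pilot sample, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:master}
\widehat\cE\le\int\cE\dd\rho+\frac{3Q}n\Big(\cK(\rho,\pi)+\log\frac{54n}\delta\Big).
\end{equation}
The expressions under the infima in Theorems~\ref{thm:main} and~\ref{thm:general} are deterministic. It therefore suffices to prove the bounds for each fixed candidate, and then to pass to the limit along a sequence of candidates whose values decrease to the infimum.

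\subsection{Proof of Theorem~\ref{thm:general}}

Fix $d,I,\Theta$ and $f=f_a$ with $a=(a_l)_{l_1\le M}$. Suppose first that $\|I\|\le n$. Take $A$ from Lemma~\ref{lem:grid} with $B=\lceil Kn(1+\Lip(f))\rceil$, so that
\begin{equation}\label{eq:move}
\E\big[|f(\Theta_A\X)-f(\Theta\X)|\big]\le\|I\|/n .
\end{equation}
Let $v_0,\dots,v_M$ attain the minima in \eqref{eq:D}. Consider the heavy-tailed component of $\pi$ belonging to $A$, $M$ and $(v_j)$, and let $\rho$ arise from it by translating each $\zeta_l$ by $a_l/\tau_{l_1}$.

Under $\rho$ the link is $[f+W]_C$, where for each $u\in\R^d$ the variable $W(u)$ is centred with variance at most $\sum_jv_j/n\le\cD_n(a)/n$. The map $y\mapsto([y]_C-F(\mathbf x))^2$ is $4C$-Lipschitz and bounded by $(y-F(\mathbf x))^2$. Hence
\begin{multline*}
\big([f(\Theta_A\mathbf x)+W(\Theta_A\mathbf x)]_C-F(\mathbf x)\big)^2\\
\le\big(f(\Theta\mathbf x)+W(\Theta_A\mathbf x)-F(\mathbf x)\big)^2+4C|f(\Theta_A\mathbf x)-f(\Theta\mathbf x)|.
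\end{multline*}
Integrating over $W$ and $\X$ gives
\begin{equation}\label{eq:risk}
\int\cE\dd\rho\le\cE(d,\Theta,f)+\frac{\cD_n(a)+4C\|I\|}n .
\end{equation}

By Jensen's inequality and symmetry, the divergence of the law of $\zeta_l+b$ from the law of $\zeta_l$ is
\[
2\,\E\Big[\log\frac{1+(\zeta_l+b)^2}{1+\zeta_l^2}\Big]\le2\log\Big(1+\E\Big[\frac{2b\zeta_l+b^2}{1+\zeta_l^2}\Big]\Big)\le2\log(1+b^2).
\]
Only finitely many coordinates are translated, and $M+2\le2\sum_jv_j$. Therefore
\[
\cK(\rho,\pi)\le\log\frac1{\mu(A)}+\Big(M+2+\sum_jv_j\Big)\log2+2\sum_l\log\Big(1+\frac{a_l^2}{\tau_{l_1}^2}\Big)\le\log\frac1{\mu(A)}+3\cD_n(a).
\]
Inserting this and \eqref{eq:risk} into \eqref{eq:master}, and bounding $\log(1/\mu(A))$ by Lemma~\ref{lem:grid}, proves the claim for $\|I\|\le n$.

In particular, the candidate $d=1$, $I=\{1\}$, $M=0$, $a=0$ gives, with probability at least $1-\delta$,
\begin{equation}\label{eq:trivial}
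\widehat\cE\lesssim1+\frac{\log p+\log(Kn)+\log(2/\delta)}n .
\end{equation}
Up to a constant, this is smaller than the remainder of any candidate with $\|I\|>n$.\hfill\qed

\subsection{Proof of Theorem~\ref{thm:main}}

The bound $\widehat d\le2\bar d$ holds by construction. Fix $(d,I,M,N,\xi)$ and let $(\Theta,f_a)$ attain $\cE^*_{d,I,M,N}(\xi)$. By \eqref{eq:trivial} we may assume $\|I\|\le n$, and by \eqref{eq:lip} we have $\Lip(f)\lesssim1$ for all $f\in\cF_{d,M,N}(C)$. It is enough to prove the inequality for each of the four entries of $\Delta_n$ separately.

For the last three entries we need to bound the effective number of coefficients.

\begin{lem}\label{lem:eff}
Let $a\in\cB_{d,M,N}(\xi)$. Then
\[
\cD_n(a)\lesssim M+1+\min\big\{(N^2\kappa^d\xi^2n)^{d/(3d+2)},\ (\kappa^d\xi^2n)^{1/3}\big\}.
\]
Moreover, for every $\Theta$ there is $\widetilde a\in\cB_{d,M,N}(\xi)$ with
\[
\cE(d,\Theta,f_{\widetilde a})\le\cE(d,\Theta,f_a)+\xi\sqrt{d/n}\qquad\text{and}\qquad\cD_n(\widetilde a)\lesssim M+d+\xi\sqrt{dn}.
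\]
\end{lem}

Deleting the levels $l_1>\log_2n$ changes $f_a$ by at most $C/n$ uniformly, and its excess risk by at most $4C^2/n$. For these three entries we may thus assume $M\le\log_2n$, in which case $M+d\lesssim\|I\|\log(Kn)$. The three bounds now follow from Theorem~\ref{thm:general}, applied to $a$ or to $\widetilde a$.

For the first entry we use the pilot component.

\begin{lem}\label{lem:pilot}
For fixed $\Theta',M,N$, with probability at least $1-\delta/2$,
\[
\int\cE(d,\Theta',f_b)\dd\nu_{\Theta',M,N}(b)\le\min_{b\in\cB_{d,M,N}(C)}\cE(d,\Theta',f_b)+\frac2\lambda\Big(|\cZ^d_{M,N}|\log5+2\log\frac4\delta\Big).
\]
\end{lem}

Choose $A$ as in \eqref{eq:move}, so that $\cE(d,\Theta_A,f_a)\le\cE^*_{d,I,M,N}(\xi)+4C\|I\|/n$. Let $\rho$ be the pilot component of $\pi$ belonging to $(A,M,N)$. Then
\[
\cK(\rho,\pi)\le\log\frac1{\mu(A)}+(M+N+2)\log2\lesssim s(I)\log p+\|I\|\log(Kn)+|\cZ^d_{M,N}|.
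\]
Since $a\in\cB_{d,M,N}(C)$, the claim follows from \eqref{eq:master}, Lemma~\ref{lem:pilot} with $\Theta'=\Theta_A$ and a union bound.\hfill\qed

\subsection{Proof of Corollary~\ref{cor:sob}}

Write $d=d^*$ and let constants depend on the same quantities as $\Lambda$. Let $M$ be the smallest integer with $2^{M(2\alpha+d)}\ge n$. Put $a_l:=\|\Psi_l\|_\infty\langle f^*,\Psi_l\rangle$ if $l_1\le M$ and the support of $\Psi_l$ meets $[-B_1,B_1]^d$, and $a_l:=0$ otherwise. On this cube $f_a$ agrees with the projection of $f^*$ onto the levels up to $M$. Thus $\cE(d,\Theta^*,f_a)\le B_2B_3^22^{-2\alpha M}$.

At level $j$ there are $O(2^{jd})$ non-zero coefficients, and their squares sum to $O(2^{j(d-2\alpha)})$. Taking $v=2^{jd}$ in \eqref{eq:D} and using the concavity of the logarithm, we get
\[
T_j\lesssim2^{jd}\log\big(\e+n2^{-j(2\alpha+d)}\big)\lesssim2^{jd}(1+M-j).
\]
Hence $\cD_n(a)\lesssim2^{Md}$. The Cauchy-Schwarz inequality gives $\Lip(f_a)\le L'\sum_l2^{l_1}|a_l|\lesssim2^{M(d+1)}\lesssim n^2$. Both $2^{-2\alpha M}$ and $2^{Md}/n$ are of order $n^{-2\alpha/(2\alpha+d)}$, so Theorem~\ref{thm:general} gives the result.\hfill\qed

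\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:prooflower}

In all lower bounds, $\varepsilon$ is independent of $\X$ and centred Gaussian with standard deviation $\sigma_0:=\sigma\wedge\Gamma$, which complies with Assumption~\ref{ass:main}. For a common design, the divergence between the laws of the sample under $F$ and $F'$ is $n\|F-F'\|^2/(2\sigma_0^2)$. Let $H$ be the Hamming distance and fix $x_0$ with $|\bar\psi_1(x_0)|=1$.

\begin{lem}\label{lem:fano}
Let $q\ge16$ and $r\ge1$ be integers and $\eta>0$. Suppose that the regression functions $F_\omega$, $\omega\in\{1,\dots,q\}^r$, satisfy
\[
\eta^2\frac{H(\omega,\omega')}r\le\|F_\omega-F_{\omega'}\|^2\le\frac{\sigma_0^2\,r\log q}{4n}\qquad\text{for all }\omega,\omega'.
\]
Then every estimator has expected excess risk at least $\eta^2/56$ under one of them.
\end{lem}

\emph{First part.} Let $u:=\lfloor k/d\rfloor$, $r:=du\in[k/2,k]$ and $q:=\lfloor p/r\rfloor\ge16$. Split the first $rq$ coordinates into $d$ groups, each consisting of $u$ blocks of length $q$. A word $\omega\in\{1,\dots,q\}^r$ selects one coordinate per block. Let the $i$-th row $\vartheta_i^\omega$ of $\Theta_\omega$ equal $u^{-1/2}$ at the selected coordinates of group $i$ and zero elsewhere. Put $F_\omega:=f(\Theta_\omega\cdot)$ with $f(x):=\xi\prod_i\bar\psi_1(x_i)$, which belongs to $\cF_{d,M,N}(\xi)$.

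Choose $x_1$ and $c_1,c_2\in(0,1]$ with $|\bar\psi_1'|\ge c_1$ on $[x_1-c_2,x_1+c_2]$, and let $0<b\le c_2/5$. Let $J$ be uniform on $\{1,\dots,d\}$ and, independently, let $U$ be uniform on $\{-1,1\}^p$. The $\nu$-th coordinate of $\X$ is $x_1/\sqrt u+bU_\nu$ if it lies in group $J$, it is $x_0/\sqrt u$ if it lies in another group, and it is zero otherwise. Then $\|\X\|_\infty\le S$ and
\[
F_\omega(\X)=\xi\,\bar\psi_1(x_0)^{d-1}\,\bar\psi_1\big(x_1+b\langle\vartheta_J^\omega,U\rangle\big).
\]

For unit vectors $\vartheta,\vartheta'$, let $G$ be the event that both $b|\langle\vartheta,U\rangle|$ and $b|\langle\vartheta',U\rangle|$ are at most $c_2$. Chebyshev's inequality gives $\P(G^c)\le2/25$. Since $\E[\langle\vartheta-\vartheta',U\rangle^4]\le3\|\vartheta-\vartheta'\|_2^4$, the Cauchy-Schwarz inequality yields
\[
\E\big[\langle\vartheta-\vartheta',U\rangle^2\mathbf 1_G\big]\ge\big(1-\sqrt6/5\big)\|\vartheta-\vartheta'\|_2^2\ge\tfrac12\|\vartheta-\vartheta'\|_2^2 .
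\]
As $\frac1d\sum_i\|\vartheta_i^\omega-\vartheta_i^{\omega'}\|_2^2=2H(\omega,\omega')/r$, the mean value theorem gives
\[
c_1^2\xi^2b^2\,\frac{H(\omega,\omega')}r\le\|F_\omega-F_{\omega'}\|^2\le2(L'\xi b)^2 .
\]
Take the largest $b\le c_2/5$ with $2(L'\xi b)^2\le\sigma_0^2r\log(q)/(4n)$. Since $r\log q\ge\frac k4\log(p/k)$, Lemma~\ref{lem:fano} proves the first part.

\medskip

\emph{Second part.} Let $j\in\{0,\dots,M\}$ attain
\[
r^*:=\max_{0\le j\le M}\min\big\{(2^jN)^d,\ (n\xi^24^{-j})^{1/3}\big\}\ge1 .
\]
The two expressions cross at a real number $j^*$, where both equal $(N^2\xi^2n)^{d/(3d+2)}$. Evaluating at $0$ if $j^*\le0$, at $M$ if $j^*\ge M$ and at $\lceil j^*\rceil$ otherwise, we find
\[
2r^*\ge\min\big\{(\xi^2n)^{1/3},\ (2^MN)^d,\ (N^2\xi^2n)^{d/(3d+2)}\big\}.
\]
As $|\cZ^d_{M,N}|\le2(6N2^M)^d$, it suffices to prove a lower bound of order $r/n$ for $r:=\lceil r^*/S^d\rceil\le2r^*$.

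There are at least $(2^jN/S)^d$ shifts $z\in S\Z^d$ with $\|z\|_\infty\le2^jN$, so we can choose distinct ones $z_1,\dots,z_r$. Let $\mathbf 1:=(1,\dots,1)$. Let $\Theta$ select the first $d$ coordinates of $\X$, let these be uniform on the points $y_i:=2^{-j}(z_i+x_0\mathbf 1)$, and set the other coordinates to zero. Then $\|\X\|_\infty\le N+S$, and $|h_{(j,z_i,\mathbf 1)}(y_{i'})|$ is one for $i=i'$ and zero otherwise. For $\omega\in\{0,1\}^r$ put
\[
f_\omega:=b\sum_{i=1}^r\omega_ih_{(j,z_i,\mathbf 1)},\qquad b:=\big(\sigma_0\wedge\tfrac13\big)\sqrt{r/n}.
\]
Since $4^jr^3\le8n\xi^2$, we have $2^jrb\le\xi$ and hence $f_\omega\in\cF_{d,M,N}(\xi)$.

Words at Hamming distance one have divergence $nb^2/(2r\sigma_0^2)\le1/2$. In this situation Assouad's lemma \citep[Theorem 2.12]{tsy} states that every estimator of $\omega$ has maximal expected Hamming loss at least $r/4$. Rounding an estimator of $F$ at the $r$ design points gives an estimator of $\omega$, and each wrong digit contributes at least $b^2/(4r)$ to the excess risk. Hence $\mathcal R_n\ge b^2/16$.\hfill\qed

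\medskip

\emph{The example in the remark.} We use the construction behind the rate of convex aggregation \citep{tsyagg}. Take $\psi_0,\psi_1$ with $\bar\psi_0(\pm\frac12)=1$ and $\bar\psi_1(\pm\frac12)=\pm1$. Let $\X$ be uniform on $\{-\frac12,\frac12\}^p$ and let $\Theta$ select $d$ distinct coordinates. The $2^d$ functions $h_{(0,0,e)}(\Theta\,\cdot)$ are then orthonormal. Put $r:=\lceil c\sqrt{n/d}\rceil$ and $q:=\lfloor2^d/r\rfloor$, so that $q\ge2^{d/3}\ge16$ for large $n$. Form $r$ disjoint blocks of $q$ such functions, and let $F_\omega$ be $C/r$ times the sum of those selected by $\omega$. Then $\|F_\omega-F_{\omega'}\|^2=2C^2H(\omega,\omega')/r^2$. If the constant $c$ is large enough, Lemma~\ref{lem:fano} applies with $\eta^2=2C^2/r\asymp\sqrt{d/n}$.

\subsection{Proof of Theorem~\ref{thm:double}}

As in the lower bounds for non-convex classes \citep{lbw}, we place $F$ almost midway between two oracles. The main task is to find a design for which no function of $2d-1$ indices comes much closer to the midpoint than the oracles do.

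Let $\tau\in(0,1/4]$. For $x=(x',x'')\in\R^d\times\R^d$ put
\[
z(x):=\frac1\tau\Big(\|x'\|_2^2-\frac12,\ \|x''\|_2^2-\frac12\Big),\qquad\Omega:=\{x\mid\|z(x)\|_2\le1\}\subseteq[-1,1]^{2d}.
\]
Let $\X=(\X',\X'')$ be uniform on $\Omega$ and $Z=(Z_1,Z_2):=z(\X)$. The remaining $p-2d$ coordinates are set to zero and ignored.

\begin{lem}\label{lem:shell}
There is $c_1>0$, depending only on $d$, such that $\E[Z_i^2]\le\frac14+c_1\sqrt\tau$ for $i=1,2$ and
\[
\E\big[(Z_1+Z_2-g(\X))^2\big]\ge\frac14-c_1\sqrt\tau
\]
for every measurable $g\colon\R^{2d}\to\R$ which is invariant under translations along some unit vector $w$.
\end{lem}

A continuously differentiable Daubechies wavelet has at least three vanishing moments, so the integer translates of $\psi_0$ reproduce quadratic polynomials \citep{daub}. Only translates by at most $S\le N$ are non-zero on $[-1,1]$. Hence, for some $c_0>0$ depending on $d$, $\xi$ and the wavelet, there is $f_0\in\cF_{d,0,N}(\xi/2)$ with $f_0(u)=c_0(\|u\|_2^2-\frac12)$ on $[-1,1]^d$.

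Put $\beta:=12c_1\sqrt\tau$, assume $\beta\le1$, and define
\[
F_\pm(x):=(1\pm\beta)f_0(x')+(1\mp\beta)f_0(x''),
\]
so that $\|F_\pm\|_\infty\le\xi\le C$. Under $F_+$ we use the candidate $(1+\beta)f_0(x')$, and under $F_-$ the candidate $(1+\beta)f_0(x'')$. In both cases
\[
\min_{\|I\|=d}\cE^*_{d,I,0,N}(\xi)\le c_0^2\tau^2\Big(\frac{1-\beta}4+c_1\sqrt\tau\Big)=c_0^2\tau^2\Big(\frac14-2c_1\sqrt\tau\Big).
\]
Every realisation $g$ of $\widetilde F$ is invariant along a unit vector in the kernel of the first $2d$ columns of $\widetilde\Theta$. By convexity and Lemma~\ref{lem:shell},
\[
\max_\pm\|g-F_\pm\|^2\ge\E\big[(g(\X)-c_0\tau(Z_1+Z_2))^2\big]\ge c_0^2\tau^2\Big(\frac14-c_1\sqrt\tau\Big).
\]
For each sign, consider the event that $\|\widetilde F-F_\pm\|^2$ is smaller than the corresponding oracle risk plus $c_0^2c_1\tau^{5/2}$. We have shown that these two events are disjoint.

Finally, $|F_+-F_-|\le2\sqrt2c_0\tau\beta$ on $\Omega$. The divergence between the two laws of the sample is therefore at most $4nc_0^2\tau^2\beta^2/\sigma_0^2=O(n\tau^3)$. Take $\tau=c_2n^{-1/3}$, with $c_2$ so small that $\tau\le1/4$, $\beta\le1$ and the divergence is at most $1/2$. By Pinsker's inequality the total variation distance is at most $1/2$. One of the two events thus has probability at most $3/4$ under its own law, and $\tau^{5/2}=c_2^{5/2}n^{-5/6}$.\hfill\qed

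\subsection{Proofs of auxiliary lemmata}\label{sec:aux}

\begin{proof}[Proof of Lemma~\ref{lem:mgf}]
The moment condition gives $\E[\e^{y\varepsilon}|\X]\le\e^{y^2\sigma^2}$ for $|y|\le1/(2\Gamma)$, and $|2\gamma u|\le8C/Q\le1/(2\Gamma)$. Hence $\E[\e^{\gamma V}]\le\E[\e^{G(\X)}]$ with $G:=\gamma ub+4\gamma^2\sigma^2u^2$. The bound on $\gamma$ implies $|G|\le5C|\gamma u|\le1$. Using $\e^G\le1+G+G^2$, we get
\[
\log\E[\e^{\gamma V}]\le\gamma\E[V]+(4\sigma^2+25C^2)\gamma^2\|u\|^2\le\gamma\E[V]+|\gamma|\|u\|^2/4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
We may assume $\cK:=\cK(\rho,\pi)<\infty$. Let $w$ be the symmetric density \eqref{eq:posterior} and $w_1(t):=\int w(t,t')\dd\pi(t')$ its marginal. Write $g_i=g_{t_i}$ and $\bar g=(g_1+g_2)/2$. The conditional density of one draw given the other is an ordinary Gibbs density:
\[
\frac{w(t_1,t_2)}{w_1(t_2)}=\frac{\exp\big(-\lambda(R_m(g_1)-\frac14\|g_1-g_2\|_m^2)\big)}{\int\exp\big(-\lambda(R_m(g_t)-\frac14\|g_t-g_2\|_m^2)\big)\dd\pi(t)} .
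\]
We bound the denominator from below by \eqref{eq:dv}, and multiply the result by the same inequality with $t_1$ and $t_2$ exchanged. Since
\[
R_m(g_1)+R_m(g_2)-\tfrac12\|g_1-g_2\|_m^2=2R_m(\bar g),\qquad\|g_t-g_1\|_m^2+\|g_t-g_2\|_m^2\ge2\|g_t-\bar g\|_m^2,
\]
we obtain
\begin{align}
\log\frac{w(t_1,t_2)^2}{w_1(t_1)w_1(t_2)}&\le2\lambda\int\Big(R_m(g_t)-R_m(\bar g)-\frac14\|g_t-\bar g\|_m^2\Big)\dd\rho(t)+2\cK\notag\\
&=\int G_t\dd\rho(t)+2\lambda\Big(\int\cE\dd\rho-\cE(\bar g)\Big)+2\cK,\label{eq:cond}
\end{align}
where $G_t:=2\lambda\big(R_m(g_t)-R_m(\bar g)-\frac14\|g_t-\bar g\|_m^2-\cE(g_t)+\cE(\bar g)\big)$.

Fix $t,t_1,t_2$. Let $u:=\bar g-g_t$, $b:=2F-\frac34g_t-\frac54\bar g$ and $V_i:=u(\X_i)(2\varepsilon_i+b(\X_i))$. Then $V_i=(Y_i-g_t(\X_i))^2-(Y_i-\bar g(\X_i))^2-\frac14u(\X_i)^2$, and thus
\[
G_t=\frac2Q\sum_{i=m+1}^{2m}(V_i-\E[V_i])-\frac\lambda2\|u\|^2 .
\]
Lemma~\ref{lem:mgf} gives $\E[\e^{G_t}]\le1$. By Jensen's inequality, $G:=\int G_t\dd\rho(t)$ also satisfies $\E[\e^G]\le1$ for all fixed $t_1,t_2$. Now \eqref{eq:cond} can be written as
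\[
w(t_1,t_2)\,\e^{\lambda\cE(\bar g)+P(t_1)+P(t_2)}\le\e^{\lambda\int\cE\dd\rho+\cK}\,\sqrt{w_1(t_1)w_1(t_2)}\,\sqrt{\e^{G+2P(t_1)+2P(t_2)}} .
\]
Integrate with respect to $\P\otimes\pi\otimes\pi$ and apply the Cauchy-Schwarz inequality. The first radicand integrates to one, and the second to at most $(\int\e^{2P}\dd\pi)^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Let $\omega(A)$ be the right-hand side of \eqref{eq:mu}. A matrix in $\mathcal A$ with $\|A\|_0=k$ has at most $k$ rows and $s\le k$ non-zero columns, and its support determines its number of rows. For given $k$ and $s$ there are at most $p^s\binom{ks}k\le p^s(\e k)^k$ supports. Since $\e\sum_{z\in\Z\setminus\{0\}}z^{-2}\le9$,
\[
\sum_An^{\|A\|_0}\omega(A)\le\sum_{k\ge1}k\,(9/27)^k\le1 .
\]
The $p$ standard unit row vectors alone have total weight $1/(27n)$. Hence $\omega\le\mu\le27n\,\omega$, which gives the first claim.

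For the second claim, round the entries of $B\Theta$ to the nearest integers and call the result $A$. Its support lies in that of $\Theta$ and $|A_{ij}|\le B$. The rows satisfy $\|A_i/B-\vartheta_i\|_2\le\sqrt{|I_i|}/(2B)<1$, so $A\in\mathcal A$, and the bound on $\mu(A)$ follows from $\mu\ge\omega$. Normalising a row at most doubles its distance to the unit vector $\vartheta_i$. The $i$-th row of $\Theta_A-\Theta$ therefore has $\ell^1$-norm at most $|I_i|/B$, and the moment bound on $\X$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eff}]
Let $a^{(j)}$ be the vector of coefficients at level $j$. For $q\in(0,2]$ we have $\log(1+y^2)\le\frac2q|y|^q$. Choosing $v=1\vee\lceil(n\kappa^d\|a^{(j)}\|_q^2)^{q/(q+2)}\rceil$ in \eqref{eq:D} gives
\[
T_j\le1+\Big(1+\frac2q\Big)\big(n\kappa^d\|a^{(j)}\|_q^2\big)^{q/(q+2)} .
\]
For real $j$ put $D_j:=(6N2^j)^d$ and $E_j:=(n\kappa^d\xi^24^{-j})^{1/3}$. We have $\|a^{(j)}\|_1\le\xi2^{-j}$. As $a^{(j)}$ has at most $D_j$ entries, H\"older's inequality gives $\|a^{(j)}\|_{1/3}\le D_j^2\|a^{(j)}\|_1$. The choices $q=1$ and $q=1/3$ thus yield
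\[
T_j\le1+3E_j\qquad\text{and}\qquad T_j\le1+7(D_j^4E_j^3)^{1/7}.
\]
Summing the first bound gives $\cD_n(a)\lesssim M+1+E_0$. Next, let $j^*\in\R$ solve $D_{j^*}=E_{j^*}$. The common value is $D^*=(36N^2\kappa^d\xi^2n)^{d/(3d+2)}$. For $j\ge j^*$ we have $E_j=D^*2^{-2(j-j^*)/3}$. For $j\le j^*$ we have $(D_j^4E_j^3)^{1/7}=D^*2^{-(4d-2)(j^*-j)/7}$. Both series are geometric with ratios bounded away from one uniformly in $d$, so $\cD_n(a)\lesssim M+1+D^*$. This proves the first claim.

For the second claim let $r:=\lceil\xi\sqrt{n/d}\rceil$. Draw $r$ independent functions, each equal to $\xi2^{-l_1}\operatorname{sgn}(a_l)h_l$ with probability $2^{l_1}|a_l|/\xi$ and to zero with the remaining probability. Their average has mean $f_a$ and pointwise variance at most $\xi^2/r$. Some realisation $f_{\widetilde a}$ of the average therefore satisfies
\[
\cE(d,\Theta,f_{\widetilde a})\le\cE(d,\Theta,f_a)+\xi^2/r\le\cE(d,\Theta,f_a)+\xi\sqrt{d/n}.
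\]
We have $|\widetilde a_l|=\xi2^{-l_1}r_l/r$ for integers $r_l\ge0$ with $\sum_lr_l\le r$, so $\widetilde a\in\cB_{d,M,N}(\xi)$. At level $j$ choose $v=\lceil r4^{-j}\rceil$. Since $n\xi^2/r^3\le d$,
\[
\log\Big(1+\frac{n\kappa^d\widetilde a_l^2}v\Big)\le\log\big(1+d\kappa^dr_l^2\big)\le2r_l\log\big(1+\sqrt{d\kappa^d}\big)\lesssim r_ld .
\]
Summing gives $\cD_n(\widetilde a)\lesssim M+1+rd\lesssim M+d+\xi\sqrt{dn}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
Write $g_b=f_b(\Theta'\cdot)$ and $D=|\cZ^d_{M,N}|$. Integrals $\mathrm db$ are over the convex body $\cB_{d,M,N}(C)$. Let $b^*$ minimise $\cE(g_b)$ on it, and put
\[
r(b):=\cE(g_b)-\cE(g_{b^*}),\qquad r'(b):=R'_m(g_b)-R'_m(g_{b^*}),\qquad\Phi(y):=\int\e^{-y\lambda r}\dd b .
\]
Convexity of the class gives $\|g_b-g_{b^*}\|^2\le r(b)$. The difference of the two squared losses has the form required in Lemma~\ref{lem:mgf} with $u=g_{b^*}-g_b$, so $\E[\e^{\pm\lambda(r'-r)}]\le\e^{\lambda r/4}$. By Markov's inequality, with probability at least $1-\delta/2$,
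\[
\int\e^{\lambda r/2-\lambda r'}\dd b\le\frac4\delta\,\Phi(1/4)\qquad\text{and}\qquad\int\e^{\lambda r'-5\lambda r/2}\dd b\le\frac4\delta\,\Phi(5/4).
\]
By the Cauchy-Schwarz inequality, the second bound implies $\int\e^{-\lambda r'}\dd b\ge\frac\delta4\Phi(5/4)$. The convexity of $r$ gives $r(b^*+(b-b^*)/5)\le r(b)/5$, and a change of variables shows $\Phi(5/4)\ge5^{-D}\Phi(1/4)$. Hence $\int\e^{\lambda r/2}\dd\nu_{\Theta',M,N}\le5^D(4/\delta)^2$, and Jensen's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fano}]
At most $2^rq^{r/2}$ words lie at distance less than $r/2$ from a given word. A maximal $r/2$-separated set $\mathcal W$ thus has at least $(q/4)^{r/2}\ge q^{r/4}\ge2$ elements. All divergences are at most $\frac r8\log q\le\frac12\log|\mathcal W|$.

Birg\'e's lemma \citep[Corollary 2.18]{massart} states that disjoint events $A_\omega$, $\omega\in\mathcal W$, satisfy $\min_\omega\P_\omega(A_\omega)\le\frac{2\e}{2\e+1}\vee\frac{\bar\cK}{\log|\mathcal W|}$, where $\bar\cK$ bounds the divergences. Here the right-hand side is at most $6/7$. For an estimator $\widetilde F$, the events $A_\omega=\{\|\widetilde F-F_\omega\|^2<\eta^2/8\}$ are disjoint, because the squared distances within $\mathcal W$ are at least $\eta^2/2$. One of them therefore fails with probability at least $1/7$.
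\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shell}]
Constants in $O(\cdot)$ depend only on $d$. In polar coordinates, $U':=\X'/\|\X'\|_2$, $U'':=\X''/\|\X''\|_2$ and $Z$ are independent. The first two are uniform on the unit sphere. The density of $Z$ on the unit disc is proportional to $((1+2\tau z_1)(1+2\tau z_2))^{d/2-1}$. Hence
\begin{equation}\label{eq:cov}
\E[ZZ^\top]=\tfrac14I_{2\times2}+O(\tau),
\end{equation}
which gives the first claim.

For the second claim we may assume $\E[g(\X)^2]<\infty$. We construct a test function orthogonal to $g$. Write $w=(w',w'')$ and
\[
y(x):=\big(\langle w',x'\rangle,\langle w'',x''\rangle\big),\qquad\chi:=\frac{y_1+y_2}{\|y\|_2^2+\tau},\qquad T:=-\frac\tau4\,\partial_w\big(\chi\,(1-\|z\|_2^2)_+\big).
\]
The function being differentiated is Lipschitz and vanishes outside $\Omega$. So $T$ integrates to zero along every line parallel to $w$, and Fubini's theorem gives $\E[g(\X)T(\X)]=0$. Since $\partial_wz=2y/\tau$, we have almost everywhere on $\Omega$
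\[
T=\chi\,\langle y,z\rangle-\frac\tau4(1-\|z\|_2^2)\,\partial_w\chi .
\]
Moreover $\|\partial_wy\|_2\le1$, whence $|\partial_w\chi|\le3\sqrt2/(\|y\|_2^2+\tau)$. With $\bar y:=y/\|y\|_2$ it follows that
\begin{equation}\label{eq:Tapprox}
\big|T-(\bar y_1+\bar y_2)\langle\bar y,z\rangle\big|\le\frac{3\tau}{\|y\|_2^2+\tau}.
\end{equation}

One of $w',w''$ has norm at least $1/\sqrt2$, and both $\X'$ and $\X''$ have norm at least $1/2$. A coordinate of a uniform point on the sphere lies in $[-u,u]$ with probability $O(u)$, also for $d=1$. Thus $\P(\|y(\X)\|_2\le u)=O(u)$. In particular $y(\X)\ne0$ a.s., and
\[
\E\Big[\frac\tau{\|y(\X)\|_2^2+\tau}\Big]\le\int_0^1\P\big(\|y(\X)\|_2\le\sqrt{\tau/u}\big)\dd u=O(\sqrt\tau).
\]

Let $V$ be the unit vector in the direction of $(\langle w',U'\rangle,\langle w'',U''\rangle)$. Both $\|\X'\|_2$ and $\|\X''\|_2$ equal $2^{-1/2}(1+O(\tau))$, so $\|\bar y(\X)-V\|_2=O(\tau)$. Put $T_0:=(V_1+V_2)\langle V,Z\rangle$. By \eqref{eq:Tapprox}, both $T(\X)$ and $T_0$ are bounded by $5$, and $\E[|T(\X)-T_0|]=O(\sqrt\tau)$.

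The vector $V$ is independent of $Z$, and $\E[(V_1+V_2)^2]=1$ by the symmetry $U'\mapsto-U'$. By \eqref{eq:cov}, both $\E[(Z_1+Z_2)T_0]$ and $\E[T_0^2]$ therefore equal $\frac14+O(\tau)$. We conclude that
\begin{align*}
\E\big[(Z_1+Z_2-g(\X))^2\big]&\ge2\,\E\big[(Z_1+Z_2-g(\X))T(\X)\big]-\E[T(\X)^2]\\
&=2\,\E[(Z_1+Z_2)T_0]-\E[T_0^2]+O(\sqrt\tau)=\frac14+O(\sqrt\tau).\qedhere
\end{align*}
\end{proof}

\end{document}
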